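\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{\bf An elementary proof of the Loper--Regier tail bound for sums of bounded independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Loper and Regier determined the worst-case Chernoff--Cram\'er bound for a sum of independent random variables with given ranges and given total mean: its logarithm is the value of a convex problem in two variables. Their proof uses Sion's minimax theorem on a space of measures, followed by strong Lagrangian duality. We give a short proof that uses neither. It constructs the worst-case distribution by one-variable calculus and the intermediate value theorem, and it also shows exactly when the convex problem has a minimizer.
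\end{abstract}

\noindent{\it Keywords:} Hoeffding's inequality; Chernoff--Cram\'er bound; water-filling

\section{Introduction}

Two classical inequalities of \citet{hoeffding} control the upper tail of a sum $S=X_1+\cdots+X_n$ of independent variables $X_i\in[0,b_i]$ with $\mathbb{E}[S]=\mu$. His Theorem~2 allows arbitrary lengths $b_i$ and gives, for $s\geq\mu$,
\begin{equation}\label{eq:general}
\mathbb{P}(S\geq s)\leq\exp\Big(-2(s-\mu)^2\Big/\sum_i b_i^2\Big).
\end{equation}
When every $b_i$ equals $1$ and $0<\mu<s<n$, his Theorem~1 gives the sharper estimate
\begin{equation}\label{eq:special}
\mathbb{P}(S\geq s)\leq\Big(\frac{\mu}{s}\Big)^{s}\Big(\frac{n-\mu}{n-s}\Big)^{n-s}.
\end{equation}
This is the best that the Chernoff--Cram\'er method can obtain from $n$ and $\mu$ alone. \citet{loper} found the corresponding best bound for arbitrary lengths and expressed it through a convex function of two variables. Their proof, the only one we know of, rests on two duality theorems. It applies the minimax theorem of \citet{sion} on a weak-$*$ compact set of measures, and then strong Lagrangian duality to the resulting $n$-dimensional problem.

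This article proves the same result without either theorem. For each value $t$ of the Chernoff parameter, we write down the worst way to divide the mean $\mu$ among the variables. As $t$ runs from $0$ to $\infty$, the exponentially tilted mean of the resulting sum runs continuously from $\mu$ to $\sum_i b_i$. Where it equals $s$, the obvious upper and lower bounds on the worst case coincide.

The ingredients are classical. The reduction to two-point distributions is Hoeffding's, and matching the tilted mean to the threshold goes back to \citet{cramer}. The division of the mean is a capped form of water-filling \citep[Example~5.2]{boyd}, and we verify its optimality by the direct multiplier argument of \citet{everett}. The Lagrangian formula \eqref{eq:lagrange} below, and the deduction of convexity from it, are taken from \citet{loper}. Our use of the intermediate value theorem is related to the proofs of general minimax theorems by connectedness \citep{komiya,simons}; here it is applied to explicit scalar functions. For related extremal problems in which the moments of each summand are prescribed, see \citet{pandit}, \citet{jacquet} and \citet{moucer}.

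\section{Notation and preliminaries}

Throughout, $b_1,\ldots,b_n$ are positive, $B=\sum_i b_i$, and $\mu,s\in[0,B]$. Write $\mathcal{M}_{\boldsymbol b,\mu}$ for the set of tuples $\boldsymbol p=(p_1,\ldots,p_n)$ in which $p_i$ is a distribution on $[0,b_i]$ and the means add up to at most $\mu$. The worst-case Chernoff--Cram\'er exponent is
\begin{equation}\label{eq:def}
\varphi^*_{\boldsymbol b,\mu}(s)=\sup_{\boldsymbol p\in\mathcal{M}_{\boldsymbol b,\mu}}\ \inf_{t\geq0}\Big(\sum_i\log\mathbb{E}_{X_i\sim p_i}[e^{tX_i}]-ts\Big).
\end{equation}
By Markov's inequality, $\mathbb{P}(S\geq s)\leq\exp\varphi^*_{\boldsymbol b,\mu}(s)$ whenever the $X_i$ are independent with distributions $\boldsymbol p\in\mathcal{M}_{\boldsymbol b,\mu}$.

Let $Q=\prod_i[0,b_i]$ and $T=\{\tau\in Q:\sum_i\tau_i=\mu\}$. For $\tau\in Q$ and $t\geq 0$, put
\[
\xi_i(t)=\frac{e^{b_it}-1}{b_i},\qquad
F(\tau,t)=\sum_i\log\big(1+\xi_i(t)\tau_i\big)-ts.
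\]
For $t>0$ we also write $h_i(t)=1/\xi_i(t)$. This function decreases continuously from $\infty$ to $0$.

Convexity of the exponential gives $e^{tx}\leq1+\xi_i(t)x$ on $[0,b_i]$, with equality at both endpoints. So if $\boldsymbol p$ has mean vector $\tau$, the expression in parentheses in \eqref{eq:def} is at most $F(\tau,t)$, with equality when each $p_i$ is supported on $\{0,b_i\}$. Raising coordinates of $\tau$ until $\tau\in T$ cannot decrease $F$. Hence
\begin{equation}\label{eq:twopoint}
\varphi^*_{\boldsymbol b,\mu}(s)=\sup_{\tau\in T}\ \inf_{t\geq0}F(\tau,t).
\end{equation}
The equality case also shows that $F(\tau,\cdot)$ is a cumulant generating function minus a linear term, and is therefore convex.

\section{Finding the worst case in the Chernoff--Cram\'er bound}

The following are Theorems 3.1 and 3.2 of \citet{loper}, with a criterion for attainment added. The first says that the two operations in \eqref{eq:twopoint} can be exchanged.

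\begin{theorem}\label{thm:exchange}
Let $H(t)=\max_{\tau\in T}F(\tau,t)$. For all $\mu,s\in[0,B]$,
\[
\varphi^*_{\boldsymbol b,\mu}(s)=\inf_{t\geq0}H(t).
\]
The infimum is attained if and only if $s\leq\mu$ or $0<\mu<s<B$.
\end{theorem}

The second, which is the main result, replaces the vector $\tau$ by a scalar $\lambda$. For $t,\lambda>0$, define
\[
\tau_i^*(t,\lambda)=\min\big(\max(1/\lambda-h_i(t),\,0),\,b_i\big).
\]
On the axes, set $\tau_i^*(0,\lambda)=0$ for $\lambda\geq0$ and $\tau_i^*(t,0)=b_i$ for $t>0$. Let
\[
g(t,\lambda;s)=F\big(\tau^*(t,\lambda),t\big)+\lambda\Big(\mu-\sum_i\tau_i^*(t,\lambda)\Big).
\]

\begin{theorem}\label{thm:main}
For all $\mu,s\in[0,B]$, the function $g$ is convex in $(t,\lambda)\in[0,\infty)^2$ and
\[
\varphi^*_{\boldsymbol b,\mu}(s)=\inf_{t,\lambda\geq0}g(t,\lambda;s),
\]
with attainment in the same cases as in Theorem~\ref{thm:exchange}. For each $t\geq0$ the function $\lambda\mapsto g(t,\lambda;s)$ is convex and has a minimum, and this minimum is a convex function of $t$.
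\end{theorem}

The original statements write both infima as minima. No minimizer exists when $0=\mu<s$ or $\mu<s=B$, so in those cases they must be read as above. We have also corrected a misprinted denominator in $\xi_i$ and specified $\tau_i^*$ on the axes, where its formula involves division by zero.

When $0<\mu<s<B$, the proof finds $t,\lambda>0$ for which $\tau=\tau^*(t,\lambda)$ satisfies
\begin{equation}\label{eq:system}
\sum_i\tau_i=\mu,\qquad \sum_i\tau_i\,\frac{h_i(t)+b_i}{h_i(t)+\tau_i}=s.
\end{equation}
This pair minimizes $g$, and the distributions on $\{0,b_i\}$ with means $\tau_i$ attain the supremum in \eqref{eq:def}. To picture the first equation, pour a volume $\mu$ of water into connected closed tanks of unit cross-section, the $i$th having depth $b_i$ and its floor at height $h_i(t)$. The water settles at level $1/\lambda$, and tank $i$ holds $\tau_i$. The second equation says that the sum, exponentially tilted by $t$, has mean $s$.

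\section{Examples}

If every $b_i$ equals $1$, the tanks are identical, so $\tau_i=\mu/n$ for every $t$. The second equation of \eqref{eq:system} then gives $e^t=s(n-\mu)/(\mu(n-s))$, and substituting into $F$ yields \eqref{eq:special}.

With unequal lengths, the worst division of the mean can change with $t$. Take $\boldsymbol b=(1,2)$ and $\mu=1$. For $s=11/6$, the system \eqref{eq:system} is solved by $e^t=2$ and $\lambda=3/4$, with $\tau=(1/3,2/3)$. For $s=9/4$, it is solved by $e^t=3$ and $\lambda=8/7$, with $\tau=(3/8,5/8)$. In the latter case the tail bound is $(49/8)\,3^{-9/4}\approx0.517$, while \eqref{eq:general} gives $e^{-5/8}\approx0.535$. \citet{loper} report simulations with many variables, in which the gain is much larger.

\appendix
\section*{Proofs}

Both proofs start from the same calculation. For $t,\lambda>0$, the function $x\mapsto\log(1+\xi_i(t)x)-\lambda x$ on $[0,b_i]$ has derivative $1/(h_i(t)+x)-\lambda$, which has the sign of $1/\lambda-h_i(t)-x$. The function is therefore largest at $\tau_i^*(t,\lambda)$. The same is true if $t=0$ or $\lambda=0$, when it is monotone. Summing over $i$ gives
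\begin{equation}\label{eq:lagrange}
g(t,\lambda;s)=\max_{\tau\in Q}\Big\{F(\tau,t)+\lambda\Big(\mu-\sum_i\tau_i\Big)\Big\}\geq H(t).
\end{equation}
Now fix $t>0$ and consider the equation for the water level $w$,
\begin{equation}\label{eq:level}
\sum_i\min\big(\max(w-h_i(t),\,0),\,b_i\big)=\mu.
\end{equation}
The left side is continuous and nondecreasing in $w$. It equals $0$ for small $w>0$ and $B$ for large $w$. So there is a solution $w(t)>0$, and if $\mu>0$ we take the least one. The summands form a vector $\tau(t)=\tau^*(t,1/w(t))$ in $T$, whence $g(t,1/w(t);s)=F(\tau(t),t)\leq H(t)$. Together with \eqref{eq:lagrange}, this shows that
\begin{equation}\label{eq:fill}
\min_{\lambda\geq0}g(t,\lambda;s)=H(t)=F(\tau(t),t)\qquad(t>0).
\end{equation}

\begin{theorem*}[Restatement of Theorem~\ref{thm:exchange}]
For all $\mu,s\in[0,B]$, we have $\varphi^*_{\boldsymbol b,\mu}(s)=\inf_{t\geq0}H(t)$, with attainment if and only if $s\leq\mu$ or $0<\mu<s<B$.
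\end{theorem*}

\begin{proof}
Abbreviate $\varphi^*=\varphi^*_{\boldsymbol b,\mu}(s)$. By \eqref{eq:twopoint}, $\varphi^*\leq H(t)$ for every $t$, so we need a matching lower bound.

Suppose first that $0<\mu<s<B$. Since $\xi_i'=1+b_i\xi_i$, the derivative of $u\mapsto F(\tau(t),u)$ at $u=t$ is $\sigma(t)-s$, where
\[
\sigma(t)=\sum_i\tau_i(t)\,\frac{h_i(t)+b_i}{h_i(t)+\tau_i(t)}.
\]
The function $\sigma$ has three properties.
\begin{enumerate}
\item[(i)] \emph{It is continuous on $(0,\infty)$.} If $|h_i(t')-h_i(t)|\leq\delta$ for all $i$, then the left side of \eqref{eq:level} at $(t',w(t)+\delta)$ is at least $\mu$, so $w(t')\leq w(t)+\delta$. By symmetry, $|w(t')-w(t)|\leq\delta$. Thus $w$ is continuous, and so are $\tau$ and $\sigma$.
\item[(ii)] \emph{It tends to $\mu$ as $t\to0$.} Here $h_i(t)\to\infty$, so each fraction tends to $1$.
\item[(iii)] \emph{It tends to $B$ as $t\to\infty$.} Each summand in \eqref{eq:level} is at most $w$, so $w(t)\geq\mu/n$. Since $h_i(t)\to0$, it follows that $\tau_i(t)$ is bounded away from $0$ for large $t$. The $i$th term of $\sigma(t)$ therefore tends to $b_i$.
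\end{enumerate}
By the intermediate value theorem, $\sigma(t_*)=s$ for some $t_*>0$. The convex function $u\mapsto F(\tau(t_*),u)$ has derivative zero at $t_*$, so it is smallest there. By \eqref{eq:twopoint} and \eqref{eq:fill},
\[
\varphi^*\geq\inf_{u\geq0}F(\tau(t_*),u)=F(\tau(t_*),t_*)=H(t_*),
\]
which proves the theorem in this case.

Three boundary cases remain. If $s\leq\mu$, using the constants $X_i=\mu b_i/B$ in \eqref{eq:def} gives $\varphi^*\geq0=H(0)$. If $0=\mu<s$, then $H(t)=-ts$, so $\varphi^*=\inf H=-\infty$. Finally, let $0<\mu<s=B$. For $\tau\in T$ and $u>0$,
\[
F(\tau,u)=\sum_i\log\frac{h_i(u)+\tau_i}{h_i(u)+b_i}.
\]
Some $\tau_i$ is less than $b_i$, so this decreases strictly from $0$ to $\sum_i\log(\tau_i/b_i)$ as $u$ grows. Hence $H$ is strictly decreasing and has no minimizer. As $t\to\infty$, we have $h_i(t)\to0$ while $\tau_i(t)$ stays away from $0$, exactly as in (iii). So \eqref{eq:twopoint} and \eqref{eq:fill} give
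\[
\varphi^*\geq\sum_i\log\frac{\tau_i(t)}{b_i}=H(t)-o(1),
\]
and therefore $\varphi^*\geq\inf H$.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
For all $\mu,s\in[0,B]$, we have $\varphi^*_{\boldsymbol b,\mu}(s)=\inf_{t,\lambda\geq0}g(t,\lambda;s)$, with attainment in the same cases as above. The function $g$ is convex in $(t,\lambda)$, and in particular in $\lambda$. Its minimum over $\lambda\geq0$ exists and is convex in $t$.
\end{theorem*}

\begin{proof}
The identity $\min_{\lambda\geq0} g(t,\lambda;s)=H(t)$ of \eqref{eq:fill} also holds at $t=0$, because $g(0,\lambda;s)=\lambda\mu$ and $H(0)=0$. The formula and the attainment criterion thus follow from Theorem~\ref{thm:exchange}. The expression in braces in \eqref{eq:lagrange} is a convex function of $t$ plus a linear function of $\lambda$, so its maximum $g$ is jointly convex. Likewise $H$ is convex, as the maximum of the convex functions $F(\tau,\cdot)$ over $\tau\in T$.
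\end{proof}

\end{document}
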